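\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}

\title[Sharp orders of iterative minimization]{Sharp Convergence Orders of Iterative Minimization for Saddle-Point Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The iterative minimization formulation of Gao, Leng and Zhou computes a saddle point through a sequence of locally convex minimization problems and is known to converge quadratically. We determine how much one such minimization can achieve. A modified objective gives cubic convergence to a saddle of any index $m$, and it replaces the eigenvalue problem by $m$ Hessian--vector products. With derivatives up to order $p$ at the current point, the order becomes $2p-1$. We prove that both orders are optimal among stable one-step schemes whose objective is affine in the energy. In particular, in high dimension no fixed number of gradients and Hessian--vector products gives an order above three. For index one, reusing earlier iterates passes the barrier for $p=2$: one stored iterate gives order $4$, and longer memory gives orders tending to $2+\sqrt5$. We also show that the two basic versions of the original scheme have order $1+\sqrt2$ rather than $2$.

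\medskip
\noindent{\bf Keywords}: saddle point, iterative minimization, order of convergence, conjugate directions, lower bound

\noindent{\bf Mathematics Subject Classification (2020)} Primary 65K05, Secondary 65Y20

\section{Introduction}

Rare transitions between the metastable states of a physical system pass through index-1 saddle points of its energy, and saddles of higher index describe how these transitions are connected. Newton's method converges quickly to such points, but it is attracted equally by critical points of every index. Methods designed for saddles therefore follow the lowest eigenvectors of the Hessian. Examples are the dimer method \cite{Dimer}, the gentlest ascent dynamics \cite{GAD} and the high-index saddle dynamics \cite{HiSD}. In their basic forms they converge linearly, and in general only locally \cite{LO}.

Gao, Leng and Zhou \cite{GLZ} obtained a quadratic rate with the iterative minimization formulation (IMF). Each iteration has a rotation step, which computes the lowest eigenvector, and a translation step, which minimizes a linear combination of values of the energy at projected points. Their main theorem says that the Jacobian of the iteration map vanishes at the saddle. They conclude that the rate is exactly quadratic, and suggest that it may be the best possible for eigenvector-following methods.

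The later results known to us do not exceed order two. The IMF was turned into a practical algorithm in \cite{GLZ2}. Its proximal version \cite{IPM} is more robust and keeps the same rate. Quadratic convergence to a saddle of prescribed index has been proved for a cubic-regularized method by Du and Shi \cite{DS}, and for a trust-region method with Newton steps by Ji, Li, Xu and Yin \cite{JLXY}. Superlinear convergence is known for a Newton--BFGS method \cite{YZZ} and for the level set method of Lewis and Pang \cite{LP}. The quadratic results use exact eigenspaces or, in \cite{DS}, eigenspaces whose error is proportional to the gradient.

Composing two iterations squares the order, so the meaningful question is what order can be obtained \emph{from one minimization}, given the information used to set it up. We answer it by matching upper and lower bounds. If the objective is built from a bounded number of gradients and Hessian--vector products, the best order in high dimension is $3$. If it is built from all derivatives up to order $p$ at the current point, the best order is $2p-1$. Theorems \ref{thm:main} and \ref{thm:p} give schemes that attain these orders. They need no eigenvectors, since any fixed subspace of negative curvature will do. Theorem \ref{thm:barrier} is the lower bound. It covers every stable objective that depends affinely on the energy once the information has been collected.

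These statements concern a single step from an arbitrary nearby point. A sequence of iterates can converge faster, and we give two instances. The unmodified IMF, with either of the two basic objectives of \cite{GLZ}, has order $1+\sqrt2$ (Theorem \ref{thm:silver}). A version that keeps one rotation and one translation per iteration, but remembers the previous iterate, has order $4$ (Theorem \ref{thm:memory}).

Several ingredients come from earlier work. Maximizing along a direction of negative curvature and minimizing in the conjugate directions goes back to Sinclair and Fletcher \cite{SF} and to Bell and Crighton \cite{BC}. Minimizing over a manifold of partial maximizers is the basis of the minimax method of Li and Zhou \cite{LZ}. The curve used in Theorem \ref{thm:memory} is the one traced in reduced gradient following \cite{Quapp}. Raising the order by higher derivatives or by interpolation with memory is classical in root finding \cite{Traub}. So is the third-order iteration that uses one Jacobian for two Newton steps; it requires full linear solves and does not select the index. Our lower bound combines a resisting oracle in the manner of Nemirovski and Yudin \cite{NY} with a symmetry argument modelled on the use of Osband's principle in statistics \cite{FZ}.

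Section \ref{sec:review} recalls the IMF. Section \ref{sec:conj} presents the cubic scheme and finds the order of the original one. Section \ref{sec:high} treats orders above three, and Section \ref{sec:barrier} proves the lower bound. Constraints are discussed in Section \ref{sec:mfd}. Section \ref{sec:ex} contains examples with exactly computable orders, and Section \ref{sec:end} concludes.

\section{Review of the iterative minimization formulation (IMF)}\label{sec:review}

Let $V\in\mathcal C^2(\Real^d;\Real)$ and $H=\nabla^2V$. Throughout, $x^*$ is a nondegenerate saddle of index $m$, where $1\le m\le d-1$. Thus $\nabla V(x^*)=0$, and $H_*=H(x^*)$ has $m$ negative and $d-m$ positive eigenvalues. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm and $B_\rho$ for the closed ball of radius $\rho$ about $x^*$. The errors of a point $x$ and of an iterate $x^{(k)}$ are $e=|x-x^*|$ and $e_k=|x^{(k)}-x^*|$.

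For $x$ near $x^*$, let $\Pi=\Pi(x)$ be the orthogonal projection onto the negative eigenspace of $H(x)$. For $m=1$ this is $vv^\tr$, where $v=v(x)$ is the lowest unit eigenvector. Given $\alpha+\beta>1$, the IMF moves from $x$ to the local minimizer $\Phi_0(x)$ of
\begin{equation}\label{eq:L0}
L_0(y;x)=(1-\alpha)V(y)+\alpha V\big(y-\Pi(y-x)\big)-\beta V\big(x+\Pi(y-x)\big).
\end{equation}
The two basic objectives, called $V+W_1$ and $V+W_2$ in \cite{GLZ}, correspond to $(\alpha,\beta)=(2,0)$ and $(0,2)$. The main theorem of \cite{GLZ} and its corollary give the following.

\medskip
\noindent{\bf Proposition.} {\it Let $m=1$ and $V\in\mathcal C^3$. There is a neighborhood of $x^*$ on which $L_0(\cdot\,;x)$ is strictly convex for every $x$ close to $x^*$. The map $\Phi_0$ is differentiable near $x^*$, its only fixed point there is $x^*$, and its Jacobian vanishes at $x^*$. If $V\in\mathcal C^4$, then $|\Phi_0(x)-x^*|=O(e^2)$.}
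\medskip

A sequence has \emph{R-order at least $\tau$} if $e_k\le C\varepsilon^{\tau^k}$ for some $C$ and some $\varepsilon<1$. We use a standard criterion. Suppose that $e_k\to0$ and
\begin{equation}\label{eq:Rorder}
e_{k+1}\le C\prod_{i=0}^{\ell}e_{k-i}^{\,a_i},\qquad a_i\ge0,\quad \sum_i a_i>1 .
\end{equation}
Then the R-order is at least the positive root of $\tau=\sum_i a_i\tau^{-i}$. To see this, multiply all $e_k$ by one constant so that $C=1$. Choose $\ell+1$ consecutive indices with $e_k<1$, and choose $\varepsilon<1$ such that $e_k\le\varepsilon^{\tau^k}$ at these indices. By \eqref{eq:Rorder}, the bound passes to all later indices.

\section{Iterative minimization with a conjugate projection}\label{sec:conj}

\subsection{The iterative scheme}

Consider first $m=1$, and let $u$ be any vector with $u^\tr H(x)u<0$. The saddle lies on the ridge $\{z:u^\tr\nabla V(z)=0\}$. Linearizing this equation at $x$ gives a hyperplane, and the projection onto it along $u$ is
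\[
\pi(y)=y-\frac{u^\tr\big(\nabla V(x)+H(x)(y-x)\big)}{u^\tr H(x)u}\,u .
\]
We use this map in place of the orthogonal projection in \eqref{eq:L0}.

The analysis is the same for every index, so we treat general $m$ from now on. Let $U$ be an $m$-dimensional subspace on which $H(x)$ is negative definite, and let the columns of $E\in\Real^{d\times m}$ be an orthonormal basis of $U$. Fix $\alpha>1$ and define
\begin{align}
\pi(y)&=y-E(F^\tr E)^{-1}\big(E^\tr\nabla V(x)+F^\tr(y-x)\big),\qquad F=H(x)E,\label{eq:pi}\\
L(y;x,U)&=(1-\alpha)V(y)+\alpha V(\pi(y)).\label{eq:L}
\end{align}
The iteration is
\begin{equation}\label{eq:scheme}
x^{(k+1)}=\argmin_y L(y;x^{(k)},U_k),
\end{equation}
where the minimization is local. Setting up $L$ takes one gradient and $m$ Hessian--vector products. Each gradient of $L$ takes two gradients of $V$, as for \eqref{eq:L0} with $\beta=0$. The subspace $U_k$ may be the same for all $k$.

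As an illustration, let $V(y)=\frac12y^\tr H_*y$ and $m=1$. For every $x$, the range of $\pi$ is the hyperplane $(H_*u)^\perp$. Writing $y=tu+w$ with $w$ in this hyperplane gives
\[
L=\tfrac12(1-\alpha)\,t^2\,u^\tr H_*u+\tfrac12w^\tr H_*w .
\]
This form is positive definite, so one step finds the saddle for any direction $u$ of negative curvature. With $\beta=0$ and $\Pi=uu^\tr$, $|u|=1$, the gradient of \eqref{eq:L0} at the saddle is instead $\alpha(u^\tr x)(I-uu^\tr)H_*u$. It vanishes for all $x$ only if $u$ is an eigenvector.

\subsection{Convergence result}

Fix $0<\mu\le\Lambda$ such that the eigenvalues of $H_*$ have moduli in $[\mu,\Lambda]$. We call an $m$-dimensional subspace $U$ \emph{$\mu$-negative} if $u^\tr H_*u\le-\mu|u|^2$ on $U$. Every $m$-dimensional subspace on which $H_*$ is negative definite has this property for small $\mu$. Put
\[
\omega(r)=\max_{z\in B_r}\norm{H(z)-H_*},\qquad R=3+\Lambda/\mu .
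\]

\begin{theorem}\label{thm:main}
Let $V\in\mathcal C^2$ and $\alpha>1$. There are $c,C>0$, depending only on $\alpha,\mu,\Lambda$, such that the following statements hold whenever $\omega(R\rho)\le c$ and $U$ is $\mu$-negative.
\begin{enumerate}[(i)]
\item $x^*$ is a strict local minimizer of $L(\cdot\,;x^*,U)$.
\item For every $x\in B_\rho$, the function $L(\cdot\,;x,U)$ is well defined and strongly convex on $B_\rho$. Its minimizer $\Phi(x)$ over $B_\rho$ is an interior point.
\item $x^*$ is the only fixed point of $\Phi$ in $B_\rho$. Moreover, let $x\in\Real^d$ be any point such that $H(x)$ is negative definite on $U$ and $x$ is a local minimizer of $L(\cdot\,;x,U)$. Then $\nabla V(x)=0$, and $H(x)$ has exactly $m$ negative eigenvalues.
\item For every $x\in B_\rho$,
\begin{equation}\label{eq:main}
|\Phi(x)-x^*|\le C\,\omega(e)^2\,e\le e/2 .
\end{equation}
\end{enumerate}
\end{theorem}

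The proof rests on an estimate for arbitrary affine projections along $U$. Define
\[
P_*=E(E^\tr H_*E)^{-1}E^\tr H_*,\qquad Q_*=I-P_* .
\]
Then $P_*$ is a projection with range $U$, and
\begin{equation}\label{eq:conj}
\norm{P_*}\le\Lambda/\mu,\qquad E^\tr H_*Q_*=0 .
\end{equation}

\begin{lemma}\label{lem:key}
There are $c_0,\kappa,C_0>0$, depending only on $\alpha,\mu,\Lambda$, with the following property. Let $U$ be $\mu$-negative, let $P$ be a linear projection with range $U$, and let $\zeta\in U$. Put
\[
\pi(y)=x^*+(I-P)(y-x^*)+\zeta,\qquad L=(1-\alpha)V+\alpha V\circ\pi,
\]
and $\delta=\norm{P-P_*}$, $\sigma=|\zeta|$. Suppose that $\delta\le c_0$, $\sigma\le\rho$ and $\omega(R\rho)\le c_0$. Then $\nabla^2L\succeq\kappa I$ on $B_\rho$. The minimizer $\hat y$ of $L$ over $B_\rho$ is an interior point, and
\begin{equation}\label{eq:key}
|\hat y-x^*|\le C_0\,\sigma\big(\delta+\omega(\sigma)\big),\qquad \nabla V(\hat y)\perp U .
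\end{equation}
\end{lemma}

\begin{proof}
Take $x^*=0$ and $c_0\le1$, and write $Q=I-P$. By \eqref{eq:conj}, the splitting $\Real^d=U\oplus\operatorname{range}Q_*$ is $H_*$-orthogonal. Sylvester's law of inertia shows that $H_*$ is positive definite on the second summand. Hence
\[
G_*=(1-\alpha)H_*+\alpha Q_*^\tr H_*Q_*=Q_*^\tr H_*Q_*-(\alpha-1)P_*^\tr H_*P_*
\]
is positive definite. Also $G_*=H_*\big(Q_*-(\alpha-1)P_*\big)$, whose inverse is $\big(Q_*-(\alpha-1)^{-1}P_*\big)H_*^{-1}$. The norm of this inverse is bounded in terms of $\alpha,\mu,\Lambda$. Thus $G_*\succeq2\kappa I$ for some $\kappa=\kappa(\alpha,\mu,\Lambda)>0$.

For $y\in B_\rho$ we have $|\pi(y)|\le R\rho$ and
\[
\nabla^2L(y)=(1-\alpha)H(y)+\alpha Q^\tr H(\pi(y))Q .
\]
Therefore $\norm{\nabla^2L(y)-G_*}\le C(\delta+\omega(R\rho))\le\kappa$ if $c_0$ is small.

Since $\zeta\in U$, \eqref{eq:conj} gives $Q_*^\tr H_*\zeta=0$. Consequently
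\[
\nabla L(0)=\alpha Q^\tr\nabla V(\zeta)
=\alpha(Q-Q_*)^\tr H_*\zeta+\alpha Q^\tr\big(\nabla V(\zeta)-H_*\zeta\big),
\]
and $|\nabla L(0)|\le C\sigma(\delta+\omega(\sigma))$. The minimizer over $B_\rho$ satisfies $\nabla L(\hat y)^\tr\hat y\le0$, so
\begin{equation}\label{eq:mono}
\kappa|\hat y|^2\le\big(\nabla L(\hat y)-\nabla L(0)\big)^\tr\hat y\le|\nabla L(0)|\,|\hat y| .
\end{equation}
This proves the bound in \eqref{eq:key}. That bound is at most $2C_0c_0\rho$, which is less than $\rho$ for small $c_0$. Hence $\hat y$ is interior and $\nabla L(\hat y)=0$. Finally, $QE=0$ gives $E^\tr\nabla L(\hat y)=(1-\alpha)E^\tr\nabla V(\hat y)$, so $\nabla V(\hat y)\perp U$.
\end{proof}

The error after one step is thus essentially the product of the offset $\sigma$ and the tilt $\delta$ of the projection. We shall always estimate the tilt as follows. Let $F\in\Real^{d\times m}$ satisfy $\norm{F-H_*E}\le\theta\le\mu/2$. Then $\norm{(F^\tr E)^{-1}}\le2/\mu$, and $P=E(F^\tr E)^{-1}F^\tr$ is a projection with range $U$. From $PP_*=P_*$ and \eqref{eq:conj} we get
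\begin{equation}\label{eq:tilt}
P-P_*=PQ_*=E(F^\tr E)^{-1}(F-H_*E)^\tr Q_*,\qquad\text{so}\qquad \delta\le 2R\theta/\mu .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $x^*=0$.

\smallskip
{\it Parts (ii) and (iv).} For later use, allow in \eqref{eq:pi} any matrix $F$ with $\norm{F-H_*E}\le\theta$, where $\omega(e)\le\theta\le c\le\mu/4$. For $F=H(x)E$ we can take $\theta=\omega(e)$. The map \eqref{eq:pi} has the form required in Lemma \ref{lem:key}, with $P$ as in \eqref{eq:tilt} and
\[
\zeta=-E(F^\tr E)^{-1}\Big(E^\tr\big(\nabla V(x)-H_*x\big)-(F-H_*E)^\tr x\Big).
\]
Hence $\sigma\le4\theta e/\mu\le e\le\rho$, and $\omega(\sigma)\le\theta$. For small $c$ the lemma applies. It gives (ii) and
\begin{equation}\label{eq:theta}
|\hat y|\le C\theta^2e .
\end{equation}
After decreasing $c$ so that $Cc^2\le1/2$, we obtain (iv).

\smallskip
{\it Part (i).} By (iv), $\Phi(0)=0$. The claim follows from (ii).

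\smallskip
{\it Part (iii).} Uniqueness of the fixed point follows from \eqref{eq:main}. Now let $x$ be as in the second assertion, and let $Q=I-P$ be the linear part of \eqref{eq:pi}. Then
\[
0=\nabla L(x)=(1-\alpha)\nabla V(x)+\alpha Q^\tr\nabla V(\pi(x)).
\]
Multiplying by $E^\tr$ gives $E^\tr\nabla V(x)=0$. It follows that $\pi(x)=x$ and $P^\tr\nabla V(x)=0$, so the displayed equation reduces to $\nabla V(x)=0$. For $w\in\operatorname{range}Q$ we have $0\le w^\tr\nabla^2L(x)w=w^\tr H(x)w$. Thus $H(x)$ is positive semidefinite on a subspace of dimension $d-m$ and negative definite on $U$. It therefore has exactly $m$ negative eigenvalues.
\end{proof}

\begin{corollary}\label{cor:cubic}
Let $\rho$ be as in Theorem \ref{thm:main}, let $x^{(0)}\in B_\rho$, and let $U_0,U_1,\dots$ be arbitrary $\mu$-negative subspaces. Then \eqref{eq:scheme} converges superlinearly to $x^*$. If $H$ is $M$-Lipschitz on $B_\rho$, then
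\[
e_{k+1}\le CM^2e_k^3 .
\]
If $V\in\mathcal C^4$ and $U$ is fixed, then $\Phi$ is $\mathcal C^2$ near $x^*$, with $\Phi_x(x^*)=0$ and $\Phi_{xx}(x^*)=0$.
\end{corollary}

\begin{proof}
The first two claims follow from \eqref{eq:main}. If $V\in\mathcal C^4$, then $\nabla_yL$ is $\mathcal C^2$ in $(x,y)$, so $\Phi$ is $\mathcal C^2$ by the implicit function theorem. Its first two derivatives vanish at $x^*$ because $\Phi(x)-x^*=O(e^3)$.
\end{proof}

\begin{remark}
Since $c\le\mu$, any $m$-dimensional subspace on which $H(x^{(0)})\preceq-2\mu I$ is $\mu$-negative. It can be kept for the whole iteration.
\end{remark}

\begin{remark}
The map \eqref{eq:pi} is the projection along $U$ onto the linearized ridge, and neither object depends on the inner product. So the iterates do not depend on it either. For fixed $U$ we may apply the theorem in the inner product with matrix $Q_*^\tr H_*Q_*-P_*^\tr H_*P_*$, in which $\mu=\Lambda=1$. When $e$ and $\omega$ are measured in this norm, $c$ and $C$ depend on $\alpha$ alone.
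\end{remark}

\subsection{Solving the subproblem inexactly}

The cubic rate can be obtained from gradients alone and with a finite tolerance.

\begin{theorem}\label{thm:inexact}
In the setting of Theorem \ref{thm:main}, let $H$ be Lipschitz near $x^*$. Replace the $j$th column of $F$ in \eqref{eq:pi} by
\[
h^{-1}\big(\nabla V(x+hE_j)-\nabla V(x)\big),\qquad 0<h\le|\nabla V(x)|,
\]
where $E_j$ is the $j$th column of $E$. There is a constant $C$ such that, for $x\ne x^*$ close to $x^*$, every $y\in B_\rho$ with $|\nabla L(y)|\le|\nabla V(x)|^3$ satisfies $|y-x^*|\le Ce^3$.
\end{theorem}

\begin{proof}
We have $h\le|\nabla V(x)|\le Ce$. The $j$th column is the mean of $H(z)E_j$ over a segment in $B_{e+h}$. So \eqref{eq:theta} holds with $\theta=\sqrt m\,\omega(e+h)\le Ce$. By strong convexity, $|y-\hat y|\le|\nabla L(y)|/\kappa\le Ce^3$.
\end{proof}

\subsection{The order of the original scheme}

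For \eqref{eq:L0} with $\beta=0$, both the offset and the tilt are $O(e)$, which explains the quadratic bound. However, the second assertion of \eqref{eq:key} places each iterate on a ridge, and this makes the next offset much smaller.

\begin{theorem}\label{thm:silver}
Let $H$ be Lipschitz near $x^*$, and suppose that $\alpha+\beta>1$ and $\alpha\beta=0$. If $x^{(0)}$ is close to $x^*$, the iterates $x^{(k+1)}=\Phi_0(x^{(k)})$ are well defined, converge to $x^*$ and satisfy
\[
e_{k+1}\le C\,e_k^2\,e_{k-1},\qquad k\ge1 .
\]
Their R-order is at least $1+\sqrt2$.
\end{theorem}

\begin{proof}
Take $x^*=0$, and let $\mu$ be half the smallest modulus of an eigenvalue of $H_*$.

Suppose first that $\beta=0$. For $x$ near $0$, the subspace $U=\operatorname{range}\Pi(x)$ is $\mu$-negative. It is invariant under $H(x)$, so $\Pi(x)=E(F^\tr E)^{-1}F^\tr$ with $F=H(x)E$. Thus Lemma \ref{lem:key} applies to $L_0$, with $\zeta=\Pi(x)x$ and, by \eqref{eq:tilt}, $\delta\le Ce$. Write $\Pi_k=\Pi(x^{(k)})$ and $\sigma_k=|\Pi_kx^{(k)}|\le e_k$. The lemma gives
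\begin{equation}\label{eq:two}
e_{k+1}\le C\sigma_ke_k,\qquad \Pi_k\nabla V(x^{(k+1)})=0 .
\end{equation}
In particular, $e_{k+1}\le e_k/2$ for all $k$ if $e_0$ is small.

The negative spectral projection is a smooth function of a nonsingular symmetric matrix, so $\norm{\Pi_k-\Pi_{k-1}}\le Ce_{k-1}$. Since $\Pi_k$ commutes with $H(x^{(k)})$, for $k\ge1$ we get
\begin{align*}
\mu\sigma_k\le|\Pi_kH(x^{(k)})x^{(k)}|&\le|\Pi_k\nabla V(x^{(k)})|+Ce_k^2\\
&=|(\Pi_k-\Pi_{k-1})\nabla V(x^{(k)})|+Ce_k^2\le Ce_{k-1}e_k .
\end{align*}
Inserting this in \eqref{eq:two} proves the recursion. The R-order follows from \eqref{eq:Rorder}, because $\tau=1+\sqrt2$ solves $\tau=2+1/\tau$.

Now suppose that $\alpha=0$. The negative spectral projection of $-V$ is $I-\Pi$. Hence $L_0/(\beta-1)$ is the objective \eqref{eq:L0} for the energy $-V$ with parameters $(\beta/(\beta-1),0)$. The first case applies, with index $d-m$.
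\end{proof}

Section \ref{sec:ex} shows that $1+\sqrt2$ cannot be improved and that the hypothesis $\alpha\beta=0$ cannot be dropped.

\section{Orders higher than three}\label{sec:high}

\subsection{Using higher derivatives}

Let $p\ge2$, and let $V_x$ be the Taylor polynomial of $V$ at $x$ of degree $p$. Let $\hat x$ be its critical point near $x$. In \eqref{eq:L} we now use
\begin{equation}\label{eq:pip}
\pi(y)=y-E(F^\tr E)^{-1}F^\tr(y-\hat x),\qquad F=\nabla^2V_x(\hat x)E .
\end{equation}
The point $\hat x$ has error $O(e^p)$, and the minimization almost doubles this exponent.

\begin{theorem}\label{thm:p}
Let $V\in\mathcal C^{p+1}$ and $\alpha>1$. There are $\rho,C>0$ such that the following holds for all $x\in B_\rho$ and all $\mu$-negative $U$. The polynomial $V_x$ has a unique critical point $\hat x$ in $B_\rho$. The objective defined by \eqref{eq:L} and \eqref{eq:pip} is strongly convex on $B_\rho$, and its minimizer satisfies
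\[
|\hat y-x^*|\le Ce^{2p-1}.
\]
The constants depend only on $\alpha,\mu,\Lambda,p$ and on bounds for the derivatives of $V$ up to order $p+1$ on $B_1$.
\end{theorem}

\begin{proof}
Take $x^*=0$ and $\rho\le1$. By Taylor's theorem, for $x,z\in B_\rho$,
\[
|\nabla V_x(0)|\le Ce^p,\qquad\norm{\nabla^2V_x(z)-H(z)}\le C|z-x|^{p-1}.
\]
For small $\rho$, the map $z\mapsto z-H_*^{-1}\nabla V_x(z)$ therefore sends $B_\rho$ into itself and has Lipschitz constant at most $1/2$. Its unique fixed point is $\hat x$, and $|\hat x|\le Ce^p$. It follows that $\norm{\nabla^2V_x(\hat x)-H_*}\le Ce^{p-1}$. By \eqref{eq:tilt}, the tilt is $\delta\le Ce^{p-1}$. The offset is $\sigma=|P\hat x|\le Ce^p$. Lemma \ref{lem:key} completes the proof.
\end{proof}

\subsection{Using earlier iterates}

For index one, order three can also be exceeded with second derivatives only. Let $m=1$, and fix a unit vector $n$ such that $H_*$ is positive definite on $n^\perp$. The lowest eigenvector at any point near $x^*$ is such a vector. Near $x^*$, the set
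\[
\Gamma=\{z:\nabla V(z)\in\Real n\}
\]
is a curve through $x^*$. A point on it is found by minimizing $V$ on a hyperplane orthogonal to $n$.

For $\alpha=0$, the objective \eqref{eq:L0} reverses the energy along a straight line. We replace that line by an approximation of $\Gamma$. Fix $\beta>1$ and a memory length $\ell\ge0$, and iterate
\begin{equation}\label{eq:mem}
\left\{
\begin{aligned}
u^{(k)}&=\argmin_{n^\tr u=1}\ u^\tr H(x^{(k)})u,\\
x^{(k+1)}&=\argmin_y\ \Big(V(y)-\beta V\big(\gamma_k(n^\tr y)\big)\Big).
\end{aligned}
\right.
\end{equation}
Here $\ell_k=\min(k,\ell)$, and $\gamma_k:\Real\to\Real^d$ is the polynomial of degree at most $2\ell_k+1$ with
\[
\gamma_k(n^\tr x^{(j)})=x^{(j)},\qquad\gamma_k'(n^\tr x^{(j)})=u^{(j)},\qquad k-\ell_k\le j\le k .
\]
The rotation step is now a positive definite linear system instead of an eigenvalue problem. The iteration stops if $\nabla V(x^{(k)})=0$.

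\begin{theorem}\label{thm:memory}
Let $V\in\mathcal C^\infty$ and $m=1$. There are $\rho,C>0$ such that, for $x^{(0)}\in\Gamma\cap B_\rho$, the iteration \eqref{eq:mem} is well defined, each of its objectives in $y$ is strongly convex on $B_\rho$, and the iterates converge to $x^*$ with
\[
e_{k+1}\le C\,e_k^3\prod_{i=1}^{\ell_k}e_{k-i}^4 .
\]
The R-order is at least the positive root $\tau_\ell$ of $\tau=3+4\sum_{i=1}^\ell\tau^{-i}$. In particular, $\tau_1=4$, and $\tau_\ell\to2+\sqrt5$ as $\ell\to\infty$.
\end{theorem}

\begin{proof}
Take $x^*=0$. By the implicit function theorem, $\Gamma$ coincides near $0$ with a smooth curve $\gamma(s)$ such that $n^\tr\gamma(s)=s$ and $\gamma(0)=0$. Differentiating the relation $\nabla V(\gamma(s))\in\Real n$ gives
\begin{equation}\label{eq:tangent}
H(\gamma(s))\gamma'(s)\in\Real n,\qquad n^\tr\gamma'(s)=1 .
\end{equation}
These are the optimality conditions of the strictly convex rotation step at $\gamma(s)$, whose solution is therefore $\gamma'(s)$. They also show that $\gamma'(0)$ is $H_*$-orthogonal to $n^\perp$. By the law of inertia, $\lambda=\gamma'(0)^\tr H_*\gamma'(0)<0$.

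Assume inductively that $x^{(j)}=\gamma(s_j)\in B_\rho$ for $j\le k$, that $|s_j|\le|s_{j-1}|/2$ for $1\le j\le k$, and that $s_k\ne0$. The nodes are then distinct, and $\gamma_k$ is a Hermite interpolant of $\gamma$. The difference $\Delta=\gamma_k-\gamma$ takes values in $n^\perp$, because the function $n^\tr\gamma(s)=s$ is interpolated exactly. The remainder formula gives
\begin{equation}\label{eq:herm}
\Delta(s)=\psi(s)\prod_{i=0}^{\ell_k}(s-s_{k-i})^2,
\end{equation}
where $-\psi$ is a divided difference of $\gamma$. By the Hermite--Genocchi formula, $\psi,\psi',\psi''$ are bounded on $|s|\le\rho$, uniformly in the nodes and in small $\rho$.

On $|s|\le\rho$ we thus have $\gamma_k=O(\rho)$, $\gamma_k'=\gamma'(0)+O(\rho)$ and $\gamma_k''=O(1)$. Hence $(V\circ\gamma_k)''=\lambda+O(\rho)$. The objective $L_k$ of the translation step therefore satisfies
\[
\nabla^2L_k=H_*-\beta\lambda nn^\tr+O(\rho)\quad\text{on }B_\rho .
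\]
At a vector $t\gamma'(0)+w$ with $w\perp n$, the form $H_*-\beta\lambda nn^\tr$ equals $(1-\beta)\lambda t^2+w^\tr H_*w$. It is positive definite, so $L_k$ is strongly convex on $B_\rho$ for small $\rho$, uniformly in $k$.

Next, $\nabla L_k(0)=-\beta(V\circ\gamma_k)'(0)\,n$. Since $\Delta(0)^\tr H_*\gamma'(0)=0$ by \eqref{eq:tangent},
\[
|(V\circ\gamma_k)'(0)|=\big|\nabla V(\Delta(0))^\tr\big(\gamma'(0)+\Delta'(0)\big)\big|
\le C|\Delta(0)|\big(|\Delta(0)|+|\Delta'(0)|\big).
\]
The node $s_k$ has the smallest modulus, so \eqref{eq:herm} gives
\[
|\Delta(0)|\le Cs_k^2\prod_{i=1}^{\ell_k}s_{k-i}^2,\qquad
|\Delta'(0)|\le C|s_k|\prod_{i=1}^{\ell_k}s_{k-i}^2 .
\]
As in \eqref{eq:mono}, the minimizer of $L_k$ over $B_\rho$ satisfies
\[
|x^{(k+1)}|\le C|s_k|^3\prod_{i=1}^{\ell_k}s_{k-i}^4\le|s_k|/2
\]
for small $\rho$. It is therefore interior, and $\nabla L_k(x^{(k+1)})=0$ implies $x^{(k+1)}\in\Gamma$. This closes the induction. Since $|s_j|\le e_j$, the error recursion follows, and \eqref{eq:Rorder} gives the R-order. The limit of $\tau_\ell$ is the root above $3$ of $\tau=3+4/(\tau-1)$, which is $2+\sqrt5$.
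\end{proof}

\section{An order barrier}\label{sec:barrier}

We now show that the exponents in Corollary \ref{cor:cubic} and Theorem \ref{thm:p} cannot be raised by using more terms, other projections or penalties in the objective. This is already true for polynomial energies.

\subsection{Affine schemes}

Place the current point at $x=0$ and fix $p\ge2$. Let $\mathcal H$ be the space of homogeneous polynomials of degree $p+1$ on $\Real^d$, with norm $\norm W=\max_{|z|=1}|W(z)|$. Let $\mathcal P$ be the class of energies
\[
V(z)=g^\tr z+\tfrac12z^\tr Az+W(z),\qquad W\in\mathcal H,\quad\norm W\le1,
\]
where $A$ is symmetric, has $m$ negative eigenvalues, and has all its eigenvalue moduli in $[1,3]$. There is a fixed ball about $0$ on which $\norm{\nabla^2W}\le1/2$ for all such $W$. For small $|g|$, the contraction $z\mapsto z-A^{-1}\nabla V(z)$ shows that $V$ has exactly one critical point $x^*(V)$ in this ball. It is a nondegenerate saddle of index $m$, and $|g|/4\le|x^*(V)|\le2|g|$. So $|g|$ is comparable to the current error.

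A scheme first collects data about $V$. We consider two kinds.
\begin{enumerate}[(A)]
\item \emph{Matrix-free data.} The scheme is given the negative eigenspace of $H(0)$ and the restriction of $H(0)$ to it. It then makes $N$ queries, chosen deterministically and adaptively. A query names any $z,w\in\Real^d$ and returns $V(z)$, $\nabla V(z)$ and $H(z)w$. In this case we set $p=2$.
\item \emph{Derivative data.} The scheme is given all derivatives of $V$ at $0$ up to order $p$.
\end{enumerate}
Fix a closed ball $D$ about $0$. From the data alone, an \emph{affine scheme} selects a function $q\in\mathcal C^2(D)$ and a linear map $T$ from polynomials to $\mathcal C^3(D)$. This selection is arbitrary and need not be continuous. The scheme returns a stationary point of
\[
L_V=q+TV .
\]
We call the scheme \emph{stable} if there is $K\ge1$ such that, for every quadratic $V\in\mathcal P$ with $|g|$ small, the selected $q$ and $T$ satisfy
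\begin{equation}\label{eq:stable}
K^{-1}I\preceq\nabla^2L_V\preceq KI\ \text{ on }D,\qquad
\norm{TW}_{\mathcal C^3(D)}\le K\norm W\ \text{ for all }W\in\mathcal H .
\end{equation}
The $\mathcal C^3$ norm is the maximum over $D$ of the operator norms of the derivatives of order at most three.

The IMF is a stable affine scheme of type (A), and so is its version with a quartic penalty \cite{IPM}. Take $U$ to be the negative eigenspace of $H(0)$. Then \eqref{eq:scheme} is a stable affine scheme of type (A) with $N=m$, and the scheme of Theorem \ref{thm:p} is one of type (B). Methods that minimize a uniformly convex second-order model, such as \cite{DS}, are of type (B) with $p=2$ and $T=0$. The definition also allows curved projections, variable weights, and derivatives of $V$ inside the objective.

\subsection{The lower bound}

\begin{theorem}\label{thm:barrier}
Let $m\ge1$. Consider a stable affine scheme of type {\rm(A)} with $d\ge m+4N+2$, or of type {\rm(B)} with $d\ge m+2$. There is $c>0$ such that, for every sufficiently small $r>0$, some $V\in\mathcal P$ with $|g|=r$ has the following property: every stationary point $y$ of $L_V$ satisfies
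\[
|y-x^*(V)|\ge c\,r^{2p-1}.
\]
\end{theorem}

The upper bounds in Corollary \ref{cor:cubic} and Theorem \ref{thm:p} are uniform over $\mathcal P$. So, in the stated dimensions, the best worst-case order is exactly $3$ for type (A) with $N\ge m$, and exactly $2p-1$ for type (B).

\begin{proof}
We construct six energies that produce the same data. If the scheme were too accurate on all six, a certain $\mathcal C^3$ function would have a nonsymmetric Hessian. Constants in $O(\cdot)$ are independent of $r$.

\smallskip
{\it Step 1: a quadratic energy.} Let $U_0$ be the span of the first $m$ coordinate vectors, and let $u\in U_0$ be a unit vector. Put $J=2N$ in case (A) and $J=0$ in case (B). For orthonormal vectors $a_1,\dots,a_{J+1}\in U_0^\perp$, define $A=-2I$ on $U_0$ and
\[
A=2I+\frac12\sum_{j=1}^J\big(a_ja_{j+1}^\tr+a_{j+1}a_j^\tr\big)\quad\text{on }U_0^\perp .
\]
Then $V_0(z)=-r\,a_1^\tr z+\frac12z^\tr Az$ belongs to $\mathcal P$. Its negative eigenspace, and the restriction of $A$ to it, do not depend on the $a_j$.

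Choose $a_1$ arbitrarily. In case (A), choose the other $a_j$ while the scheme runs. List the points and directions of its queries, in order, as $z_1,\dots,z_J$. The answers are determined by $r$, $a_1$ and the products $Az_j$. Once $z_j$ is known, pick a unit vector $a_{j+1}$ orthogonal to $U_0$, to $a_1,\dots,a_j$ and to $z_1,\dots,z_j$. All later $a_i$ will also be orthogonal to $z_j$. So $Az_j$ depends only on $z_j$ and $a_1,\dots,a_{j+1}$, and the construction is consistent.

In both cases, finish by picking a unit vector $f$ orthogonal to $U_0$ and to all $a_j$ and $z_j$. These choices are possible because $d\ge m+2J+2$. We have
\[
Au=-2u,\qquad Af=2f .
\]
The saddle $\xi_0=rA^{-1}a_1$ of $V_0$ lies in the span of the $a_j$. Thus it is orthogonal to $u$ and $f$, and $|\xi_0|\le r$. On this span, $A$ is a tridiagonal matrix $A_J$ that depends only on $J$. The corner entry of $A_J^{-1}$ has modulus $\chi=2^{-J}/\det A_J>0$. Let $a=\pm a_{J+1}$, with the sign chosen so that $a^\tr\xi_0=\chi r$.

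\smallskip
{\it Step 2: perturbations that leave the data unchanged.} For $w\in\Real^d$ and $0<\varepsilon\le1$, put
\[
Y_w(z)=(a^\tr z)^p\,(w^\tr z),\qquad Z(z)=\varepsilon\,(a^\tr z)^{p-1}(u^\tr z)(f^\tr z).
\]
Both belong to $\mathcal H$. In case (B), adding them to $V_0$ clearly does not change the data.

In case (A), all $z_j$ lie in the subspace $X=\{a,f\}^\perp$. Each of $Y_w$ and $Z$ has two linear factors that vanish on $X$, so its value and gradient vanish on $X$. Differentiating along $X$ shows that its Hessian at a point of $X$ annihilates $X$. Its Hessian at $0$ is zero. By induction on the queries, the scheme asks the same questions and receives the same answers as for $V_0$.

In both cases, therefore, the scheme selects the same $q$ and $T$ for $V_0$, $V_0+Y_w$ and $V_0+Y_w+Z$.

\smallskip
{\it Step 3: six energies and their saddles.} Let
\[
h=\varepsilon r^p,\qquad\xi_1=\xi_0+hu,\qquad\xi_2=\xi_0+hf .
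\]
For $i=0,1,2$ and $r\le1$ we have $a^\tr\xi_i=\chi r$ and $|\xi_i|\le2r$. Moreover,
\[
\nabla Y_w(\xi_i)=(\chi r)^p(I+pM_i)w,\qquad M_i=a\xi_i^\tr/(\chi r).
\]
Since $M_i^2=M_i$, the matrix $I+pM_i$ has inverse $I-\frac p{p+1}M_i$, of norm at most $1+2/\chi$. Also $|\nabla V_0(\xi_i)|\le2h$. Hence there is $w_i$ with
\[
\nabla Y_{w_i}(\xi_i)=-\nabla V_0(\xi_i),\qquad|w_i|\le2\varepsilon\chi^{-p}(1+2/\chi),
\]
and $w_0=0$. Define
\[
V_i=V_0+Y_{w_i},\qquad V_i'=V_i+Z,\qquad i=0,1,2 .
\]
Fix $\varepsilon$, independently of $r$, so small that $\norm{Y_{w_i}}+\norm Z\le1/(2K^2)$. All six energies then belong to $\mathcal P$ and have $|g|=r$. By Step 2 and \eqref{eq:stable}, their objectives $L_i$ and $L_i'$ have Hessians between $(2K)^{-1}I$ and $2KI$ on $D$.

By construction $x^*(V_i)=\xi_i$. Write $\xi_i'=x^*(V_i')$ and
\[
b=\varepsilon(\chi r)^{p-1}h=\varepsilon^2\chi^{p-1}r^{2p-1}.
\]
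The gradient $\nabla V_i'(\xi_i)=\nabla Z(\xi_i)$ equals $0$, $bf$ and $bu$ for $i=0,1,2$, respectively. The mean Hessian of $V_i'$ on the segment from $\xi_i'$ to $\xi_i$ is $A+O(r)$. Therefore
\begin{equation}\label{eq:shift}
\xi_0-\xi_0'=0,\qquad\xi_1-\xi_1'=\tfrac b2f+O(rb),\qquad\xi_2-\xi_2'=-\tfrac b2u+O(rb).
\end{equation}
The opposite signs come from the indefiniteness of $A$.

\smallskip
{\it Step 4: the contradiction.} Let $\eta=1/(64K^2)$. Suppose that, for each $i$, the objectives $L_i$ and $L_i'$ have stationary points $y_i$ and $y_i'$ with
\[
|y_i-\xi_i|\le\eta b,\qquad|y_i'-\xi_i'|\le\eta b .
\]
For small $r$ all these points lie in $D$. By linearity, the function $S=L_i'-L_i=TZ$ is the same for all three $i$.

Let $G_i$ be the mean Hessian of $L_i'$ on the segment from $y_i'$ to $\xi_i$. Then $\nabla L_i'(\xi_i)=G_i(\xi_i-y_i')$, while $|\nabla L_i(\xi_i)|\le2K\eta b$. Hence
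\[
\big|\nabla S(\xi_i)-G_i(\xi_i-\xi_i')\big|\le4K\eta b .
\]
Consider
\[
\Theta=f^\tr\big(\nabla S(\xi_0+hu)-\nabla S(\xi_0)\big)-u^\tr\big(\nabla S(\xi_0+hf)-\nabla S(\xi_0)\big).
\]
By \eqref{eq:shift},
\[
\Theta\ge\tfrac b2\big(f^\tr G_1f+u^\tr G_2u\big)-16K\eta b-O(rb)\ge\frac b{4K}-O(rb).
\]
On the other hand, the first-order terms $hf^\tr\nabla^2S(\xi_0)u$ and $hu^\tr\nabla^2S(\xi_0)f$ in $\Theta$ cancel. Taylor's theorem and \eqref{eq:stable} give
\[
|\Theta|\le Kh^2=K\varepsilon^2r^{2p}=O(rb).
\]
The two estimates are incompatible for small $r$. So for at least one of the six energies, the objective has no stationary point within $\eta b$ of the saddle. The theorem follows with $c=\eta\varepsilon^2\chi^{p-1}$.
\end{proof}

\begin{remark}
There is no such barrier for minima, where $L_V=V$ is exact in one step. There is also none for objectives that are nonlinear in $V$. For example, $|\nabla V|^2$ is exact, but it is minimized at every critical point, and each of its gradients takes a Hessian--vector product. Theorem \ref{thm:memory} is consistent with the barrier because it uses data from earlier iterates and solves a linear system at each of them.
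\end{remark}

\section{Saddles on manifolds}\label{sec:mfd}

For constrained problems, \cite{GLZ} builds the objective from projections onto geodesics. It reports a quadratic rate in a numerical test, and a linear rate for a variant based on a retraction. Theorem \ref{thm:main} gives a cubic rate with any retraction, provided that the whole energy is pulled back to the tangent space.

Let $\mathcal M$ be a smooth Riemannian manifold, and let $x^*$ be a nondegenerate index-$m$ saddle of $V\in\mathcal C^3(\mathcal M)$. Let $\mathcal R$ be a smooth retraction \cite{AMS}, so that $\mathcal R_x:T_x\mathcal M\to\mathcal M$ satisfies $\mathcal R_x(0)=x$ and $D\mathcal R_x(0)=I$. Put $\widetilde V_x=V\circ\mathcal R_x$ and fix $\mu>0$. Given $x$, choose an $m$-dimensional subspace $U_x\subset T_x\mathcal M$ on which $\nabla^2\widetilde V_x(0)\preceq-2\mu I$. Apply one step of \eqref{eq:scheme} to $\widetilde V_x$, starting from $0$, and call the result $\hat y$. The next iterate is $x^+=\mathcal R_x(\hat y)$.

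\begin{corollary}
For $x$ close to $x^*$, the point $x^+$ is well defined and
\[
\operatorname{dist}(x^+,x^*)\le C\operatorname{dist}(x,x^*)^3,
\]
where $C$ is independent of $x$ and $U_x$.
\end{corollary}

\begin{proof}
Identify the tangent spaces near $x^*$ by a smooth orthonormal frame. By the implicit function theorem, $\mathcal R_x(\xi)=x^*$ has a solution $\xi_x$ that is smooth in $x$ and vanishes at $x=x^*$. Hence $|\xi_x|\le C\operatorname{dist}(x,x^*)$.

The point $\xi_x$ is critical for $\widetilde V_x$, and $\nabla^2\widetilde V_x(\xi_x)$ tends to the Riemannian Hessian of $V$ at $x^*$ as $x\to x^*$. The third derivatives of $\widetilde V_x$ are bounded on a fixed ball, uniformly in $x$. So, for $x$ close to $x^*$, the point $\xi_x$ is a nondegenerate index-$m$ saddle of $\widetilde V_x$, and $U_x$ is $\mu$-negative there. After decreasing $\mu$ if necessary, Theorem \ref{thm:main} applies with constants independent of $x$. It gives $|\hat y-\xi_x|\le C|\xi_x|^3$. Since $\mathcal R_x$ is uniformly Lipschitz near $0$, the claim follows.
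\end{proof}

\section{Examples}\label{sec:ex}

A single cubic polynomial shows that the orders $3$, $2$ and $1+\sqrt2$ all occur exactly. For $x=(s,t)\in\Real^2$, let
\[
V(s,t)=\tfrac12(t^2-s^2)+\tfrac12st(s+t).
\]
The origin is an index-1 saddle, and
\[
\nabla V=\begin{pmatrix}-s+st+t^2/2\\ t+st+s^2/2\end{pmatrix},\qquad
H=\begin{pmatrix}-1+t&s+t\\ s+t&1+s\end{pmatrix}.
\]
For each objective $L$ below, the next iterate $y$ is $O(e^2)$, and
\begin{equation}\label{eq:mean}
y=-G^{-1}\nabla L(0),\qquad G=\operatorname{diag}(\alpha+\beta-1,\,1)+O(e).
\end{equation}
Here $G$ is the mean Hessian of $L$ on the segment from $0$ to $y$, and $\beta=0$ for the objective \eqref{eq:L}.

\subsection{The conjugate scheme has order three}

Take $u=(1,0)^\tr$. Formula \eqref{eq:pi} gives $\pi(0)=\nu u$ with $\nu=(st+t^2/2)/(t-1)$, and
\[
\nabla L(0)=\alpha\Big(0,\ \frac{\nu(s+t)}{t-1}+\frac{\nu^2}2\Big)^\tr .
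\]
By \eqref{eq:mean},
\[
\Phi(s,t)=\big(0,\ -\tfrac\alpha2\,t(2s+t)(s+t)\big)^\tr+O(e^4).
\]
For $k\ge1$ the iterates satisfy $\partial_sV=0$, by \eqref{eq:key}, so $s_k=O(t_k^2)$. Hence
\[
t_{k+1}=-\tfrac\alpha2\,t_k^3\,\big(1+O(t_k)\big),
\]
and the order is exactly three unless $x^{(1)}=0$.

\subsection{The IMF with $\alpha\beta\ne0$ has order two}

Write $v(x)=(\cos\phi,\sin\phi)^\tr$ and $w=(-\sin\phi,\cos\phi)^\tr$. The eigenvector equation gives $\phi=-(s+t)/2+O(e^2)$. For real $\nu$, each of $w^\tr\nabla V(\nu v)$ and $v^\tr\nabla V(\nu w)$ has the form
\begin{equation}\label{eq:cross}
\nu\sin2\phi+\nu^2\big(\tfrac12+O(e)\big).
\end{equation}
Since $v^\tr x=s+O(e^2)$ and $w^\tr x=t+O(e^2)$,
\begin{align*}
\nabla L_0(0)&=\alpha ww^\tr\nabla V\big((v^\tr x)v\big)-\beta vv^\tr\nabla V\big((w^\tr x)w\big)\\
&=\big(\beta t(s+t/2),\ -\alpha s(t+s/2)\big)^\tr+O(e^3).
\end{align*}
If $\alpha\beta\ne0$, the quadratic part vanishes only at $s=t=0$. By \eqref{eq:mean}, $|\Phi_0(x)|$ lies between two positive multiples of $|x|^2$. Every nonconstant orbit that starts near the saddle has order exactly two.

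\subsection{The IMF with $\alpha\beta=0$ has order $1+\sqrt2$}

Let $\beta=0$ and $\nu(x)=v(x)^\tr x=s+O(e^2)$. By \eqref{eq:mean} and \eqref{eq:cross}, the next iterate $y=(s',t')^\tr$ is
\[
y=\alpha\,\nu(x)\,\big(s+t+O(|\nu(x)|+e^2)\big)\,\big((0,1)^\tr+O(e)\big).
\]
For small $\varepsilon>0$, consider the nonempty open set
\[
\Omega=\{(s,t):\ 0<|t|<\varepsilon^2,\ |s|<\varepsilon|t|,\ \nu(s,t)\ne0\}.
\]
For $x\in\Omega$ we have $\nu(x)=O(\varepsilon|t|)$. Hence
\[
t'=\alpha\,\nu(x)\,t\,(1+O(\varepsilon))\ne0,\qquad t'=O(\varepsilon t^2),\qquad s'=O(|tt'|).
\]
The relation $v(x)^\tr\nabla V(y)=0$ from \eqref{eq:two} gives $s'=t'\tan\phi+O(t'^2)$. Therefore
\[
\nu(y)=s'+O(t'^2)=-\tfrac12\,tt'\,(1+O(\varepsilon))\ne0 .
\]
So $\Omega$ is invariant for small $\varepsilon$, and every orbit in it satisfies
\[
t_{k+1}=-\tfrac\alpha2\,t_k^2\,t_{k-1}\,(1+O(\varepsilon)),\qquad k\ge1 .
\]
Thus $\log e_{k+1}=2\log e_k+\log e_{k-1}+O(1)$. The ratios $r_k=\log e_{k+1}/\log e_k$ are positive and obey $r_k=2+1/r_{k-1}+o(1)$. Since $r\mapsto2+1/r$ is a contraction on $[3/2,\infty)$, they converge to $1+\sqrt2$.

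The case $\alpha=0$ follows from the last paragraph of the proof of Theorem \ref{thm:silver} and the symmetry $V(-t,-s)=-V(s,t)$.

\section{Concluding remarks}\label{sec:end}

One locally convex minimization can reduce the distance to a saddle from $e$ to $O(e^3)$, using $m$ Hessian--vector products and no eigenvector. With derivatives up to order $p$ it can reach $O(e^{2p-1})$. Both exponents are optimal for one step of a stable affine scheme. Along a sequence of iterates, the two basic forms of the IMF have order $1+\sqrt2$, and for index one a single stored iterate gives order at least $4$.

All of these results are local. They count minimization subproblems rather than gradient evaluations, and we have not compared running times. The lower bound concerns one step of a deterministic scheme. We do not know whether a matrix-free scheme with memory can have an R-order above three independently of the dimension, or whether Theorem \ref{thm:memory} has an analogue for general index.

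\end{document}
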